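# From Approximate Information Privacy to Pure Differential Privacy: A Sharp Correlation Threshold for Pairwise Markov Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much a data release can gain from a known prior when the users' records are correlated. The records take finitely many values and follow a strictly positive pairwise Markov random field, with degree at most $d$ and interaction strength at most $\beta$. Each of the $n$ users has $(\epsilon,\delta)$ information privacy against an adversary who knows the other records, with $\epsilon>0$ and with $\delta$ averaged over the prior. We prove that if $(d-1)\tanh\beta<1$, every such mechanism is within total variation distance $O_{d,\beta}(n\delta)$, on average over the prior, of a mechanism with pure $4\epsilon$-differential privacy on all inputs. The bound does not depend on the alphabets, the output space or the smallest prior probability. The threshold is sharp: if $(d-1)\tanh\beta>1$, the conclusion fails for some Ising priors, even with any other constant in place of 4 and any polynomial loss in $n$. The new mechanism is centralized, and we do not claim that it is computationally efficient.**

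## I. Introduction

Differential privacy (DP) [1] protects every possible dataset, however unlikely. Context-aware notions, such as information privacy [2] and local information privacy (LIP) [3], instead compare the adversary's posterior with a known prior. Their approximate versions, like random DP [5], may also fail on data that the prior makes rare. The hope is that these relaxations permit more useful releases.

Seif, Tandon and Li [4] studied this for a single user. They calibrated Laplacian noise to the smallest prior probability $P_{\min}$, and showed that $(\epsilon,\delta)$-LIP implies local DP with parameters $(2\epsilon,(e^\epsilon+1)\delta/P_{\min})$. They pointed out that the prior enters this comparison only in the approximate case. This raises the question of which property of a prior lets approximate context-aware privacy achieve something that DP cannot. For many users with a pairwise Markov prior, we show that the deciding property is the strength of the correlations, and we locate the threshold.

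Approximate DP is in general more powerful than pure DP [6], so conversions to pure DP need assumptions. Known ones apply to non-interactive local protocols [7], need $\delta$ exponentially small in the output dimension [8], or start from a mechanism that is already pure on all pairs of inputs in a subset [9].

The closest work concerns independent records. Correcting a function one coordinate at a time is a standard method in monotonicity testing [10]. Dixit *et al.* [11] related privacy on typical data to Lipschitz testing under product distributions. Ghazi *et al.* [12], in proving a generalization bound for i.i.d. data, slightly modify the likelihoods of an approximate DP mechanism to make them multiplicatively Lipschitz. Our subject is the correlated case. There, correcting one record uses its conditional law, which depends on its neighbors, so each correction can undo earlier ones.

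**Contributions:** Our results concern strictly positive pairwise Markov priors on finite alphabets, and an adversary who knows all records but one.

1) We show that every mechanism with $(\epsilon,\delta)$ information privacy, $\epsilon>0$, is close on average to a pure $4\epsilon$-DP mechanism, with an explicit bound on the distance. The bound is $O_{d,\beta}(n\delta)$ whenever $(d-1)\tanh\beta<1$. This includes Markov chains of any length and any bounded interaction strength.

2) We show that no such conversion holds for all priors of degree $d$ and strength $\beta$ when $(d-1)\tanh\beta>1$. The threshold is thus the tree uniqueness threshold, which also governs the mixing of Gibbs samplers for Ising models [13].

3) The main tool is a directed Poincaré inequality for correlated measures. The earlier inequalities of this kind that we know of, such as [10], [11], [14], concern product measures. We adapt the self-avoiding walk recursion of Weitz [15] and the local-to-global method of spectral independence [16], [17]. Those methods concern conditional expectations, which are linear. The new step is to carry them out for isotonic regression, which is nonlinear, with no loss in the threshold.

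## II. Privacy Definitions and Properties

User $i\in[n]$ holds a record $X_i$ in a finite alphabet $\mathcal D_i$. The dataset $X\in\mathcal D=\prod_i\mathcal D_i$ has a strictly positive prior $P$. A mechanism $\mathcal M$ releases $Y=\mathcal M(X)$ in an arbitrary measurable space $\mathcal Y$. We write $d_H$ for Hamming distance and call $x,x'$ neighbors if $d_H(x,x')=1$. Two mechanisms are compared by

$$\mathrm{dist}_P(\mathcal M,\mathcal M')=\sum_xP(x)\,\mathrm{TV}\big(\mathcal M(x),\mathcal M'(x)\big).\tag{1}$$

### A. Context-free privacy notion

**Definition 1:** (Differential Privacy [1]). $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all neighbors $x,x'$ and all events $\mathcal S\subseteq\mathcal Y$,

$$\Pr(\mathcal M(x)\in\mathcal S)\le e^\epsilon\Pr(\mathcal M(x')\in\mathcal S)+\delta.\tag{2}$$

The pure case $\delta=0$ is called $\epsilon$-DP.

### B. Context-aware privacy notions

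**Definition 2:** (Local Information Privacy [3]). $\mathcal M$ gives $\epsilon$-LIP to user $i$ if $\Pr(X_i=a\mid Y\in\mathcal S)/\Pr(X_i=a)\in[e^{-\epsilon},e^\epsilon]$ for every symbol $a$ and every event $\mathcal S$ of positive probability.

The next definition is an approximate version for an adversary who knows the other records $X_{-i}$. Let $X^{(i)}$ be $X$ with record $i$ redrawn from $P(\cdot\mid X_{-i})$, using fresh randomness.

**Definition 3:** (Conditional Information Privacy (CIP)). $\mathcal M$ is $(\epsilon,\delta)$-CIP under $P$ if, for every $i$ and every event $\mathcal S\subseteq\mathcal D\times\mathcal Y$,

$$\Pr((X,Y)\in\mathcal S)\le e^\epsilon\Pr((X^{(i)},Y)\in\mathcal S)+\delta,\tag{3}$$

$$\Pr((X^{(i)},Y)\in\mathcal S)\le e^\epsilon\Pr((X,Y)\in\mathcal S)+\delta.\tag{4}$$

**Remark 1:** For $n=1$, the approximate LIP of [4] imposes (3) and (4) on the events $\{x\}\times\mathcal S'$. It follows from Definition 3, and it implies Definition 3 with $|\mathcal D|\delta$ in place of $\delta$.

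**Remark 2:** The conditioning on $X_{-i}$ is needed for any comparison with DP. The parity of $n\ge2$ independent fair bits gives $0$-LIP to each user, but it cannot be released accurately under DP with small $\epsilon$.

CIP is a weak requirement. By the next Proposition, it follows from approximate DP and from guarantees in the style of random DP [5].

**Proposition 1:** Suppose that for each $i$, with probability at least $1-\gamma$, the pair $(x,x')=(X,X^{(i)})$ satisfies (2) in both directions for all events. Then $\mathcal M$ is $(\epsilon,\delta+\gamma)$-CIP.

*Proof:* The pair $(X,X^{(i)})$ is exchangeable, so $(X^{(i)},\mathcal M(X))$ has the same law as $(X,\mathcal M(X^{(i)}))$. Apply (2) to the section $\{y:(X,y)\in\mathcal S\}$ and average. The exceptional pairs contribute at most $\gamma$. ■

## III. Preliminaries on Markov Priors and Isotonic Regression

**Definition 4:** (Pairwise Markov Prior). Let $G$ be a graph on $[n]$ whose degrees are at most $d$, where $d\ge1$. A pairwise Markov prior has the form

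$$P(x)\propto\prod_ip_i(x_i)\prod_{ij\in G}\psi_{ij}(x_i,x_j),\tag{5}$$

with strictly positive $p_i$ and $\psi_{ij}$. The strength of an edge is

$$\beta_{ij}=\frac14\max_{a,a',b,b'}\log\frac{\psi_{ij}(a,b)\,\psi_{ij}(a',b')}{\psi_{ij}(a,b')\,\psi_{ij}(a',b)},\tag{6}$$

and $\beta_{ij}=0$ for non-edges.

For an Ising prior, $x_i=\pm1$ and $\psi_{ij}=e^{J_{ij}x_ix_j}$, so $\beta_{ij}=|J_{ij}|$. We use two summaries of the interactions:

$$\sigma=\max_i\sum_j\beta_{ij},\qquad \chi=\max_i\sum_{(i_0=i,\,i_1,\dots,i_k)}\ \prod_{t=1}^k\tanh\beta_{i_{t-1}i_t}.\tag{7}$$

The second sum runs over all self-avoiding walks from $i$, and the walk of length zero contributes 1. Neither quantity depends on the $p_i$. If all $\beta_{ij}\le\beta$ and $(d-1)\tanh\beta<1$, then counting at most $d(d-1)^{k-1}$ walks of length $k\ge1$ gives

$$\sigma\le d\beta,\qquad\chi\le\frac{1+\tanh\beta}{1-(d-1)\tanh\beta}.\tag{8}$$

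The following Proposition shows how $\chi$ arises in a linear problem. It is a self-avoiding walk variant of the inferential privacy bound of Ghosh and Kleinberg [18].

**Proposition 2:** Under a pairwise Markov prior, an $\epsilon$-DP mechanism gives $\chi\epsilon$-LIP to every user.

*Proof:* Fix an event of positive probability and let $F(x)=\Pr(\mathcal M(x)\in\mathcal S)>0$. For $j\notin S\subseteq[n]$, let $L(S,j)$ be the supremum, over all choices of the $p_i$, of the change in $\log\mathbb E[F(X)\mid X_{S^c}]$ caused by changing $x_j$.

Such a change multiplies $F$ by a factor in $[e^{-\epsilon},e^\epsilon]$. It also multiplies each $p_i$, $i\in S$, by a function whose maximum is at most $e^{4\beta_{ij}}$ times its minimum. Apply these factors one at a time. The $i$th leaves $F_i=\mathbb E[F(X)\mid X_{S^c},X_i]$ unchanged and moves the conditional law of $X_i$ from some $\pi$ to some $\pi'$.

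The laws proportional to $\pi F_i^s$ and $\pi'F_i^s$ have a likelihood ratio that varies by a factor of at most $e^{4\beta_{ij}}$, so they are within $\tanh\beta_{ij}$ in total variation. Integrating the difference of their means of $\log F_i$ over $s\in[0,1]$ gives

$$|\log\mathbb E_{\pi'}F_i-\log\mathbb E_\pi F_i|\le\tanh\beta_{ij}\;L(S\setminus i,i).$$

Hence $L(S,j)\le\epsilon+\sum_{i\in S}\tanh\beta_{ij}\,L(S\setminus i,i)$, which unrolls to $L(S,j)\le\chi\epsilon$. Take $S=[n]\setminus j$ and apply Bayes' rule. ■

Next, let $\Omega$ be a finite partially ordered set with positive weights $w$. A function is *isotonic* if it is nondecreasing in the order. The *isotonic regression* $\Pi^w_\Omega f$ is the projection of $f$ onto the cone of isotonic functions, in the norm $\|f\|^2=\sum wf^2$. We write $\mathrm{Av}(B)$ for the $w$-average of $f$ on $B$. The following facts are standard [19, Ch. 1].

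**Lemma 1:** Let $u=\Pi^w_\Omega f$.

(a) For every function $\Psi:\mathbb R\to\mathbb R$, we have $\sum w\,(f-u)\Psi(u)=0$.

(b) For every upper set $U$, lower set $L$ and real $c$,

$$\sum_{U\cap\{u\le c\}}w\,(f-c)\le0\le\sum_{L\cap\{u\ge c\}}w\,(f-c).$$

(c) With $U$ and $L$ ranging over the upper and lower sets containing $x$,

$$u(x)=\min_L\max_U\mathrm{Av}(L\cap U)=\max_U\min_L\mathrm{Av}(L\cap U).$$

By (c), regression is monotone in $f$, commutes with adding constants, and is unchanged by rescaling $w$. Restricting the outer minimum or maximum in (c) gives

$$\Pi_\Omega f\le\Pi_Lf\ \text{ on a lower set }L,\qquad\Pi_\Omega f\ge\Pi_Uf\ \text{ on an upper set }U.\tag{9}$$

By (b) and (c), the regression of $f$ on a level set $\{u=c\}$ is the constant $c$.

## IV. Main Results and Discussions

In this Section we state the conversion to pure DP and its converse. Both are proved in the Appendix.

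**Theorem 1:** Let $P$ be a pairwise Markov prior as in Definition 4, let $\epsilon>0$, and let $\mathcal M$ be $(\epsilon,\delta)$-CIP under $P$. Then there is a $4\epsilon$-DP mechanism $\mathcal M'$ with the same output space such that

$$\mathrm{dist}_P(\mathcal M,\mathcal M')\le2C_P\,n\delta,\qquad C_P=\big(8d\,e^{4\sigma}\big)^{\chi}.\tag{10}$$

If all $\beta_{ij}\le\beta$ and $(d-1)\tanh\beta<1$, then $C_P$ is bounded by a constant depending only on $d$ and $\beta$.

**Theorem 2:** Let $d\ge3$ and $(d-1)\tanh\beta>1$. For every $A\ge1$ there is an $\epsilon_0>0$ with the following property. Along a sequence $n\to\infty$, there are Ising priors $P_n$ of degree $d$ and strength $\beta$, and mechanisms $\mathcal M_n$ that are $(0,n^{-A})$-CIP under $P_n$, such that

$$\inf_{\mathcal M'\ \text{is }\epsilon_0\text{-DP}}\mathrm{dist}_{P_n}(\mathcal M_n,\mathcal M')\to1.$$

The mechanisms $\mathcal M_n$ are $(\epsilon,n^{-A})$-CIP for every $\epsilon>0$. Above the threshold, therefore, no constant $C$ gives a general conversion to $C\epsilon$-DP at distance $n^C\delta^{1/C}$. The threshold is sharp for the class of priors with given $d$ and $\beta$. An individual prior above it can still have small $\chi$.

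**Remark 3:** (Examples). A Markov chain with positive initial and transition probabilities has $d=2$, so it lies below the threshold for every finite $\beta$. Dense graphs are covered when $\sum_j\tanh\beta_{ij}\le\alpha<1$ for all $i$. In that case $\chi$ and $\sigma$ are at most $1/(1-\alpha)$, and $C_P=O_\alpha(n^{1/(1-\alpha)})$.

**Remark 4:** (Order of the distance). Let the records be independent and uniform on $m$ symbols, and publish each one independently with probability $\delta$. This is $(0,\delta)$-CIP, and it publishes a correct record with probability $1-(1-\delta)^n$. An $\epsilon'$-DP mechanism does so with probability at most $ne^{\epsilon'}/m$. Letting $m\to\infty$ shows that the order $n\delta$ is optimal when $n\delta\le1$.

**Remark 5:** (Inaccurate priors). The DP guarantee of $\mathcal M'$ holds even if $P$ is wrong, since the prior is needed only for (10). If $P$ is right, Proposition 2 shows that $\mathcal M'$ also gives pure $4\chi\epsilon$-LIP to every user.

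Theorem 1 limits the utility that context awareness can add. For a measurable loss $\mathcal D\times\mathcal Y\to[0,1]$, let $\mathcal L_{\rm DP}(\epsilon)$ and $\mathcal L_{\rm CIP}(\epsilon,\delta)$ be the infimal expected losses under the two constraints.

**Corollary 1:** For every pairwise Markov prior, every such loss and every $\epsilon>0$,

$$\mathcal L_{\rm DP}(4\epsilon)-2C_Pn\delta\ \le\ \mathcal L_{\rm CIP}(\epsilon,\delta)\ \le\ \mathcal L_{\rm DP}(\epsilon).$$

*Proof:* The first inequality follows from Theorem 1, and the second from Proposition 1. ■

Theorem 1 also gives a general purpose way to calibrate noise to a correlated prior while keeping a pure guarantee.

**Corollary 2:** Let $P$ be a pairwise Markov prior and let $\epsilon,\delta\in(0,1)$. Suppose that a query $Q:\mathcal D\to\mathbb R^m$ satisfies $\Pr(\|Q(X)-Q(X^{(i)})\|_2>\Delta)\le\delta$ for every $i$. Let $N$ have independent centered Gaussian coordinates of variance $2\Delta^2\log(2/\delta)/\epsilon^2$. Then some $4\epsilon$-DP mechanism can be coupled to output $Q(X)+N$ with probability at least $1-4C_Pn\delta$, where $X\sim P$.

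*Proof:* By the analysis of the Gaussian mechanism [1, Thm. A.1], $Q(x)+N$ satisfies (2) for all pairs with $\|Q(x)-Q(x')\|_2\le\Delta$. By Proposition 1 it is $(\epsilon,2\delta)$-CIP. Apply Theorem 1. ■

The noise here depends on the typical sensitivity $\Delta$. It does not depend on the range of the query or on $P_{\min}$.

## V. Conclusion

For strictly positive pairwise Markov priors below the tree uniqueness threshold, conditional information privacy can be replaced by pure DP. The cost is a factor 4 in $\epsilon$ and $O_{d,\beta}(n\delta)$ in average total variation. Above the threshold, some priors allow context-aware releases that DP with a small $\epsilon$ cannot reproduce. We leave open the critical case $(d-1)\tanh\beta=1$, the best constant in place of 4, and the question of when the pure mechanism can be sampled efficiently.

## APPENDIX

To prove Theorem 1, we project the likelihood of each output onto the functions whose ratio between neighbors is at most $\lambda=e^{2\epsilon}$. The constraints that are tight at the projection define a partial order on datasets (Part A). We prove decay of correlations for regression in this order (Part B) and deduce a directed Poincaré inequality (Part C). That inequality bounds the cost of the projection (Part D). Part E proves Theorem 2.

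### A. The order of tight constraints

In Parts A–C, fix a pairwise Markov prior $P$, a number $\lambda>1$, and a function $g:\mathcal D\to(0,\infty)$ with $g(x)\le\lambda g(x')$ for all neighbors. Define

$$x\preceq z\iff g(x)=\lambda^{d_H(x,z)}g(z).$$

Call $v$ a *hybrid* of $x$ and $z$ if $v_i\in\{x_i,z_i\}$ for all $i$. Equivalently, $d_H(x,v)+d_H(v,z)=d_H(x,z)$. Since $g(x)\le\lambda^{d_H(x,z)}g(z)$ always holds,

$$x\preceq v\preceq z\iff x\preceq z\text{ and }v\text{ is a hybrid of }x\text{ and }z.\tag{11}$$

In particular, $\preceq$ is a partial order. We use the following terms.

- A *$j$-arc* $x\to x'$ is a pair $x\preceq x'$ differing exactly in coordinate $j$. By (11), the head of a $j$-arc is never the tail of a $j$-arc.
- A set is *convex* if it contains $v$ whenever it contains $x$ and $z$ with $x\preceq v\preceq z$.
- An *$S$-fiber* is a subset of $\mathcal D$ obtained by fixing all coordinates outside $S$.
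- A weight is *admissible* if it has the form $w(x)=g(x)P(x)\prod_i\alpha_i(x_i)$ with positive functions $\alpha_i$.
- A *$j$-pair* $(A,A')$ consists of a convex set $A$ on which $x_j$ is constant, and its image $A'$ under the map $x\mapsto x'$ that sets coordinate $j$ to another fixed symbol. We require $x\to x'$ for every $x\in A$.

By (11), fibers are convex. So are intersections of convex sets, and upper and lower sets of a convex set. A function on a convex set is isotonic if and only if it does not decrease along any arc in that set.

**Lemma 2:** Let $W$ be convex and let $x\to x'$ be a $j$-arc in $W$, with $x_j=a$ and $x'_j=b$. Write $W_a=\{z\in W:z_j=a\}$, and similarly $W_b$. There is a $j$-pair with $x\in A\subseteq W_a$ and $A'\subseteq W_b$ such that, for every function $F$ and all positive weights,

$$\Pi_{W_a}F(x)\le\Pi_AF(x),\qquad\Pi_{A'}F(x')\le\Pi_{W_b}F(x').$$

*Proof:* Let a prime denote changing coordinate $j$ from $a$ to $b$, and set $A=\{z\in W_a:z'\in W,\ z\to z'\}$.

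Suppose $v\in W_a$ and $v\preceq z\in A$. Then $v\preceq z'$, and $v'$ is a hybrid of these two points. So $v\preceq v'\preceq z'$, and convexity gives $v\in A$. Thus $A$ is a lower set of $W_a$, and in particular it is convex.

Suppose $z\in A$ and $z'\preceq v'\in W_b$. Then $v$ is a hybrid of $z$ and $v'$. So $z\preceq v\preceq v'$, and again $v\in A$. Thus $A'$ is an upper set of $W_b$. Now apply (9). ■

### B. Decay of correlations for isotonic regression

Fix a convex set $\Omega$ and a function $f:\Omega\to\mathbb R$. Let $\mathrm{drop}(f)$ be the maximum of $(f(x)-f(x'))_+$ over all arcs $x\to x'$ in $\Omega$. For $j\notin S$, define

$$\rho(S,j)=\sup\big(\Pi^w_Af(x)-\Pi^w_{A'}f(x')\big)_+.\tag{12}$$

The supremum runs over admissible $w$, over $j$-pairs in $\Omega$ with $A$ contained in an $S$-fiber, and over $x\in A$. Empty maxima and suprema are zero. The quantity is finite because regressions lie between $\min f$ and $\max f$.

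The next Lemma is the key step. It shows that regression responds to a change of one user's weights with the same coefficient, $\tanh\beta$, as an ordinary average does.

**Lemma 3:** Let $V\subseteq\Omega$ be convex and contained in an $S$-fiber, and let $i\in S$. Let $w$ be admissible and let $w'(x)=w(x)\alpha(x_i)$, where $\alpha>0$ and $\max\alpha\le e^{4\beta}\min\alpha$. Then, at every point of $V$,

$$\big|\Pi^{w'}_Vf-\Pi^w_Vf\big|\le\tanh\beta\cdot\rho(S\setminus i,i).$$

*Proof:* We may assume $\beta>0$ and, after rescaling, $1\le\alpha\le R=e^{4\beta}$. Put $\theta=\tanh\beta$, so that

$$(R-1)(1-\theta)^2=4\theta.\tag{13}$$

Write $u=\Pi^w_Vf$ and $u'=\Pi^{w'}_Vf$. Fix $x_0\in V$ and any $\eta>\rho(S\setminus i,i)$. Let $c=u(x_0)$ and $m=u'(x_0)-c$. The roles of $w$ and $w'$ are symmetric, so it suffices to derive a contradiction from $m>\theta\eta$.

*Step 1: localization.* The set $W=\{u\le c\}\cap\{u'\ge c+m\}$ is convex and contains $x_0$. Every upper set of $W$ is the intersection of $\{u\le c\}$ with the upper set that it generates in $V$. Likewise, every lower set of $W$ is the intersection of $\{u'\ge c+m\}$ with a lower set of $V$. Lemma 1(b), summed over level sets, gives

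$$\sum_Ww\,(f-c)\,\varphi_+\le0\le\sum_Ww\,\alpha\,(f-c-m)\,\varphi_-\tag{14}$$

for all nonnegative $\varphi_\pm$ on $W$ such that $\varphi_+$ and $-\varphi_-$ are isotonic.

*Step 2: an isotonic function that does not depend on $\alpha$.* Let $H$ be the set of heads of the $i$-arcs that lie in $W$. On each slice $W_a=\{x\in W:x_i=a\}$, define

$$\tau=\Pi^w_{W_a}\big(f-c+\eta1_H\big).$$

We claim that $\tau$ is isotonic on all of $W$. Only the $i$-arcs $x\to x'$ need checking. Take the pair $(A,A')$ from Lemma 2. The set $A$ consists of tails of $i$-arcs, so it misses $H$, while $A'\subseteq H$. Also, $A$ lies in an $(S\setminus i)$-fiber. Therefore

$$\tau(x)\overset{(a)}{\le}\Pi^w_Af(x)-c\overset{(b)}{\le}\Pi^w_{A'}f(x')-c+\eta\overset{(a)}{\le}\tau(x'),$$

where (a) uses Lemma 2 and (b) uses (12).

Put $r=\tau-\eta1_H$. By Lemma 1(a), on each slice and for every function $\Psi$,

$$\sum_{W_a}w\,(f-c)\Psi(\tau)=\sum_{W_a}w\,r\,\Psi(\tau).$$

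Since $\alpha$ is constant on slices, (14) now gives

$$\sum_Ww\,\Big[\phi_+(\tau)\,r+\alpha\,\phi_-(\tau)\,(m-r)\Big]\le0\tag{15}$$

for every nondecreasing $\phi_+\ge0$ and every nonincreasing $\phi_-\ge0$ on $\mathbb R$.

*Step 3: choice of multipliers.* Take

$$\phi_+(t)=R\Big(1-\frac{\theta\eta}{t}\Big)\ \text{ for }t>\theta\eta,\qquad\phi_+(t)=0\ \text{ otherwise},\qquad\phi_-(t)=1\{t\le\eta\}.$$

We check that the bracket in (15) is positive at every point. Recall that $r\in\{\tau,\tau-\eta\}$.

- If $\tau\le\theta\eta$, the bracket equals $\alpha(m-r)>0$.
- If $\tau>\eta$, it equals $\phi_+(\tau)\,r>0$.
- If $\theta\eta<\tau\le\eta$ and $r=\tau$, it equals $R(\tau-\theta\eta)+\alpha(m-\tau)\ge\alpha(m-\theta\eta)>0$.
- If $\theta\eta<\tau\le\eta$ and $r=\tau-\eta$, then $\tau$ times the bracket is strictly larger than

$$\begin{aligned}\tau(\theta\eta+\eta-\tau)-R(\tau-\theta\eta)(\eta-\tau)&=\theta\eta^2-(R-1)(\tau-\theta\eta)(\eta-\tau)\\&\ge\theta\eta^2-\tfrac14(R-1)(1-\theta)^2\eta^2=0,\end{aligned}$$

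where the last equality is (13). Since $W$ is nonempty, this contradicts (15). ■

For $T\subseteq[n]$, let $\Pi_{\Omega,T}f$ be obtained by regressing $f$ separately on the intersection of $\Omega$ with each $T$-fiber. This is the projection onto the cone of functions that do not decrease along any $i$-arc in $\Omega$ with $i\in T$.

**Lemma 4:** For every admissible weight, every $j\notin T$ and every $j$-arc $x\to x'$ in $\Omega$,

$$\Pi_{\Omega,T}f(x)-\Pi_{\Omega,T}f(x')\le\chi\cdot\mathrm{drop}(f).$$

If no edge of $G$ joins $j$ to $T$, the factor $\chi$ can be replaced by 1.

*Proof:* Consider a $j$-pair in (12), with $x_j$ changing from $a$ to $b$. Since $g(z)=\lambda g(z')$ on $A$, the map $z\mapsto z'$ is an order isomorphism from $A$ to $A'$. On $A$, the function $z\mapsto w(z')$ is proportional to

$$\hat w(z)=w(z)\prod_{i\in S:\ ij\in G}\frac{\psi_{ij}(z_i,b)}{\psi_{ij}(z_i,a)}.$$

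Moreover $f(z')\ge f(z)-\mathrm{drop}(f)$. Hence $\Pi^w_{A'}f(z')\ge\Pi_A^{\hat w}f(z)-\mathrm{drop}(f)$ for $z\in A$.

Pass from $w$ to $\hat w$ one factor at a time. All intermediate weights are admissible. By (6), Lemma 3 applies to the $i$th factor with $\beta=\beta_{ij}$. This gives

$$\rho(S,j)\le\mathrm{drop}(f)+\sum_{i\in S}\tanh\beta_{ij}\cdot\rho(S\setminus i,i).\tag{16}$$

Each step of (16) removes the visited vertex from $S$, so unrolling it produces only self-avoiding walks from $j$. Thus $\rho(S,j)\le\chi\cdot\mathrm{drop}(f)$. If no edge joins $j$ to $S$, the sum in (16) vanishes.

Finally, apply Lemma 2 to the intersection of $\Omega$ with the $(T\cup j)$-fiber containing $x$. It bounds the difference in the statement by $\rho(T,j)$. ■

### C. A directed Poincaré inequality

Fix an admissible weight $w$. Write $D_{\Omega,T}(f)=\|f-\Pi_{\Omega,T}f\|^2$, and abbreviate $D_T=D_{\mathcal D,T}$ and $D_i=D_{\{i\}}$. The next Lemma is a nonlinear form of the argument that derives a spectral gap from the contraction of Lipschitz constants [20].

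**Lemma 5:** For every $f:\mathcal D\to\mathbb R$ and every $S\subseteq[n]$,

$$\sum_{i\in S}\big(D_S(f)-D_{S\setminus i}(f)\big)\le\chi D_S(f).\tag{17}$$

If $S_1,S_2$ are disjoint and no edge joins them, then

$$D_{S_1\cup S_2}(f)\le D_{S_1}(f)+D_{S_2}(f).\tag{18}$$

*Proof:* Empty sets give trivial cases. Otherwise both claims have the form

$$\sum_{l=1}^kD_{S\setminus B_l}(f)\ge(k-\kappa)D_S(f)\tag{19}$$

for a partition $B_1,\dots,B_k$ of $S$. For (17), the parts are singletons and $\kappa=\chi$. For (18), they are $S_1,S_2$ and $\kappa=1$.

For a convex subset $\Omega$ of an $S$-fiber, define

$$\Phi_\Omega(f)=\frac1k\sum_lD_{\Omega,S\setminus B_l}(f),\qquad\mathcal A_\Omega f=\frac1k\sum_l\Pi_{\Omega,S\setminus B_l}f.$$

Along a $j$-arc with $j\in B_l$, only the $l$th term of $\mathcal A_\Omega f$ can decrease. Lemma 4 therefore gives

$$\mathrm{drop}(\mathcal A_\Omega f)\le\frac\kappa k\,\mathrm{drop}(f).\tag{20}$$

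Let $\gamma$ be the minimum of $\Phi_\Omega(f)$ over all such $\Omega$ and all $f:\Omega\to\mathbb R$ with $\Pi_\Omega f=0$ and $\|f\|=1$. If there is no such pair, then $D_S$ vanishes identically and (19) is trivial. Otherwise the minimum is attained, by compactness, at some $(\Omega_*,f_*)$. Also $\gamma\le1$, because every cone contains zero.

Now take any such $\Omega$ and an arbitrary $f$ on it, and let $u=\Pi_\Omega f$. Each level set $V$ of $u$ is convex and satisfies $\Pi_V(f-u)=0$. Removing the constraints between different level sets can only reduce distances, so

$$\Phi_\Omega(f)\ge\sum_V\Phi_V(f)=\sum_V\Phi_V(f-u)\ge\gamma\|f-u\|^2=\gamma D_{\Omega,S}(f).\tag{21}$$

Thus $f_*$ is a global minimizer of $\Phi_{\Omega_*}-\gamma D_{\Omega_*,S}$. The squared distance to a closed convex set is differentiable, with gradient $2(f-\Pi f)$. Setting the gradient to zero at $f_*$ gives

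$$\mathcal A_{\Omega_*}f_*=(1-\gamma)f_*.$$

Since $f_*\ne0=\Pi_{\Omega_*}f_*$, we have $\mathrm{drop}(f_*)>0$. Hence (20) yields $\gamma\ge1-\kappa/k$. Summing (21) over the $S$-fibers proves (19). ■

**Proposition 3:** For every $f:\mathcal D\to\mathbb R$,

$$D_{[n]}(f)\le\frac{C_P}4\sum_iD_i(f).\tag{22}$$

*Proof:* We reduce to a sparse random set of users, as in [17]. Let $S_p$ contain each user independently with probability $p$, and put $\Gamma(p)=\mathbb E\,D_{S_p}(f)$. Differentiating this polynomial and using (17),

$$p\,\Gamma'(p)=\mathbb E\sum_{i\in S_p}\big(D_{S_p}(f)-D_{S_p\setminus i}(f)\big)\le\chi\,\Gamma(p).$$

So $p^{-\chi}\Gamma(p)$ is nonincreasing, and $D_{[n]}(f)\le p^{-\chi}\Gamma(p)$ for $0<p\le1$.

By (18), $D_{S_p}(f)$ is at most the sum of $D_B(f)$ over the connected components $B$ of $S_p$ in $G$. To bound $D_B(f)$, replace each $\psi_{ij}(a,b)$ with $i,j\in B$ by

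$$\psi_{ij}(a,b_0)\,\psi_{ij}(a_0,b)/\psi_{ij}(a_0,b_0),$$

for fixed symbols $a_0,b_0$. By (6), this changes $w$ pointwise by a factor between $e^{-2\sigma|B|}$ and $e^{2\sigma|B|}$. The new weight is admissible for a pairwise Markov prior with no edges inside $B$, so (18) splits $B$ into singletons for that weight. The cones do not depend on the weight. Changing the weight and then changing it back gives

$$D_B(f)\le e^{4\sigma|B|}\sum_{i\in B}D_i(f).$$

A vertex lies in at most $(4d)^{k-1}$ connected sets of size $k$. Indeed, there are at most $4^{k-1}$ rooted plane trees on $k$ vertices, and each embeds from a given root in at most $d^{k-1}$ ways. Each such set is a component with probability at most $p^k$. With $p=e^{-4\sigma}/(8d)$,

$$\Gamma(p)\le\sum_iD_i(f)\sum_{k\ge1}(4d)^{k-1}(8d)^{-k}\le\frac14\sum_iD_i(f).$$

Since $p^{-\chi}=C_P$, the claim follows. ■

**Remark 6:** On $\{0,1\}^n$, the choice $g(x)=\lambda^{-\sum_ix_i}$ gives the coordinatewise order, and $w=P$ is admissible. Then (22) bounds the $L^2(P)$ distance to the monotone functions by single-coordinate violations, for every Ising measure below the threshold.

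### D. Proof of Theorem 1

Let $\lambda=e^{2\epsilon}$. Write $\mathbb E$ for expectation under $P$, and $\mathbb E_i$ for conditional expectation given $X_{-i}$. Let $h_y(x)$ be the density of $\mathcal M(x)$ with respect to the sum $\mu$ of all the output laws.

*Step 1: one user at a time.* The pairs $(X,Y)$ and $(X^{(i)},Y)$ have densities $P\,h_y$ and $P\,\mathbb E_ih_y$. Hence (3) and (4) say that

$$\int\mathbb E(h_y-e^\epsilon\mathbb E_ih_y)_+\,d\mu\le\delta,\qquad\int\mathbb E(\mathbb E_ih_y-e^\epsilon h_y)_+\,d\mu\le\delta.$$

Let $h_{y,i}$ be $h_y$ clipped to the interval $[e^{-\epsilon}\mathbb E_ih_y,\ e^\epsilon\mathbb E_ih_y]$. Then $h_{y,i}(x)\le\lambda h_{y,i}(x')$ whenever $x,x'$ differ only in coordinate $i$, and

$$\int\mathbb E|h_y-h_{y,i}|\,d\mu\le2\delta.\tag{23}$$

*Step 2: projection.* If $h_y\equiv0$, set $g_y=0$. Otherwise drop the subscript $y$, and let $g=e^v$, where $v$ minimizes $\mathbb E[e^v-hv]$ subject to $v(x)-v(x')\le\log\lambda$ for all neighbors. The objective is strictly convex, and it is coercive on the feasible set, locally uniformly in $h$. So the minimizer is unique and continuous in $h$, and $g_y$ is measurable in $y$.

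Use this $g$ in Parts A–C, with $w=gP$ and $f=h/g$. If $\varphi$ is isotonic, then $v+s\varphi$ is feasible for small $s>0$. Optimality of $v$ gives

$$\sum w\,(f-1)\,\varphi\le0\quad\text{for all isotonic }\varphi.\tag{24}$$

Taking $\varphi=\pm1$ shows that $\mathbb Eg=\mathbb Eh$.

*Step 3: the cost of the projection.* We pass from $L^2$ to $L^1$ through level sets, as in [21]. For $t>0$, let $I_t=1\{f>t\}$ and $u_t=\Pi^w_{\mathcal D}I_t$. Then $0\le u_t\le1$, and by Lemma 1(a) the residual $I_t-u_t$ is orthogonal to both $1$ and $u_t$. Therefore

$$\sum w\,|I_t-u_t|=2\sum w\,(I_t-u_t)I_t=2D_{[n]}(I_t).$$

The function $f_i=h_i/g$ does not decrease along $i$-arcs, because on such an arc $g(x)=\lambda g(x')$ and $h_i(x)\le\lambda h_i(x')$. The same is then true of $1\{f_i>t\}$, so

$$\int_0^\infty D_i(I_t)\,dt\le\int_0^\infty\sum w\,\big|I_t-1\{f_i>t\}\big|\,dt=\mathbb E|h-h_i|.$$

The function $\varphi=\int_0^\infty u_t\,dt$ is isotonic. The last two displays and Proposition 3 give

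$$\sum w\,|f-\varphi|\le\frac{C_P}2\sum_i\mathbb E|h-h_i|.$$

The function $\xi=\mathrm{sign}(\varphi-1)$ is also isotonic. By (24),

$$\sum w\,|\varphi-1|=\sum w\,(\varphi-f)\xi+\sum w\,(f-1)\xi\le\sum w\,|\varphi-f|.$$

Combining these bounds,

$$\mathbb E|h-g|=\sum w\,|f-1|\le2\sum w\,|f-\varphi|\le C_P\sum_i\mathbb E|h-h_i|.\tag{25}$$

*Step 4: normalization.* Let $Z(x)=\int g_y(x)\,d\mu$. Then $\mathbb EZ=1$, and $Z(x)\le\lambda Z(x')$ for neighbors, so $Z$ is finite and positive. Let $\mathcal M'(x)$ have density $g_y(x)/Z(x)$. Its ratio between neighbors is at most $\lambda^2=e^{4\epsilon}$, so $\mathcal M'$ is $4\epsilon$-DP. For each $x$,

$$\mathrm{TV}\big(\mathcal M(x),\mathcal M'(x)\big)\le\frac12\int|h_y(x)-g_y(x)|\,d\mu+\frac12|Z(x)-1|\le\int|h_y(x)-g_y(x)|\,d\mu.$$

Averaging over $x$ and using (25) and (23) gives (10). The last statement of the Theorem follows from (8). This proves Theorem 1. ■

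### E. Proof of Theorem 2

We use the known bottleneck of the Ising model on random regular graphs [22], [23], in the following form. If $(d-1)\tanh\beta>1$, there is a $c>0$ such that, for all large even $\ell$, some $d$-regular graph on $\ell$ vertices has this property: the measure on $\{\pm1\}^\ell$ proportional to $\exp(\beta\sum_{ij}x_ix_j)$, with the sum over edges, gives probability at most $e^{-c\ell}$ to the event $\sum_ix_i=0$.

Let $P_n$ consist of $k=\lfloor e^{c\ell/(2A)}\rfloor$ independent copies of this measure, so that $n=k\ell$. Let $\mathcal M_n(x)\in\{-1,0,1\}^k$ list the signs of the $k$ sums.

The sums are even, and redrawing one record changes one sum by at most 2. The output can therefore change only if that sum is zero before or after the redraw. This has probability at most $2e^{-c\ell}$, which is at most $n^{-A}$ for large $\ell$. By Proposition 1, $\mathcal M_n$ is $(0,n^{-A})$-CIP.

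Let $\mathcal M'$ be $\epsilon_0$-DP with $\epsilon_0=c/(4A)$. Define $q(x)=\Pr(\mathcal M'(x)=\mathcal M_n(x))$ if all $k$ sums are nonzero, and $q(x)=0$ otherwise. For $J\subseteq[k]$, let $x^J$ be $x$ with the copies in $J$ negated, so that $d_H(x,x^J)=\ell|J|$. If all sums of $x$ are nonzero, the outputs $\mathcal M_n(x^J)$ are distinct. Iterating (2) then gives

$$\sum_Je^{-\epsilon_0\ell|J|}q(x^J)\le\sum_J\Pr\big(\mathcal M'(x)=\mathcal M_n(x^J)\big)\le1.$$

For the remaining $x$, the left side is zero. Since $X^J$ has the same law as $X$, averaging gives $\mathbb E\,q(X)\le(1+e^{-\epsilon_0\ell})^{-k}$. As $\mathcal M_n$ is deterministic,

$$\mathrm{dist}_{P_n}(\mathcal M_n,\mathcal M')\ge1-ke^{-c\ell}-(1+e^{-\epsilon_0\ell})^{-k}.$$

Here $ke^{-c\ell}\to0$ and $ke^{-\epsilon_0\ell}\to\infty$, so the right side tends to 1. This proves Theorem 2. ■
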